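# WHEN IS THE SHORTEST PLANAR TOUR ASYMPTOTICALLY NORMAL? A SELF-NORMALIZED LIMIT THEOREM WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: Primary: 60F05, 60D05; Secondary: 60E15, 62G09, 90C27

Keywords: self-normalization, Lindeberg condition, jackknife, hypothesis testing, stochastic Traveling Salesman Problem

**Abstract**

Let $T_n$ be the length of the shortest tour through $n$ i.i.d. points with an arbitrary law $\mu_n$ on the plane. Let $M_n$ be a median of $T_n$, and $\Delta_n$ the largest saving obtained by omitting one point. Suppose that the diameter of the sample is at most $a_n$ with probability bounded away from zero. We prove that $(T_n-M_n)/a_n$ is tight, with only normal (possibly degenerate) limit laws, if and only if $\Delta_n/a_n\to0$ in probability. If this holds and no limit is degenerate, then
$$\frac{T_n-M_n}{S_n}\Rightarrow\mathcal N(0,1).$$
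Here $S_n$ is computed, without knowledge of $\mu_n$, from the sample and an arbitrarily small fixed fraction of further observations. This covers every compactly supported law that is not purely singular. For a fixed law with unbounded support, a normal limit requires a rapidly varying tail. This is also sufficient when the law has a radially nonincreasing density.

## 1 Introduction

Two facts account for the place of Student's statistic in the theory of self-normalized processes. Its denominator is computed from the data, and one knows exactly when it is asymptotically standard normal. Giné, Götze and Mason (1997) found the condition for i.i.d. summands. For independent symmetric summands, Egorov (1996) showed that the condition is negligibility of the largest term.

De la Peña and Pang (2009) brought self-normalization to the stochastic Traveling Salesman Problem (TSP). For the length $T_n$ of the shortest tour through $n$ uniform points in a cube, with Doob martingale differences $d_i$, they proved that
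$$P\left(\frac{|T_n-E[T_n]|}{\sqrt{\frac32\left[Var(T_n)+\sum_{i=1}^n(d_i^2+E[d_i^2|\mathscr F_{i-1}])\right]}}\ge t\right)\le\Big(\frac23\Big)^{2/3}t^{-2/3}e^{-t^2/2},\quad t>0.\tag{1.1}$$
They presented this as a bound connected to the central limit theorem (CLT), which was then a conjecture. Neither of the two facts above has a counterpart in (1.1). Its denominator cannot be evaluated without knowing the law of the points, and it does not tell us for which laws the fluctuations are normal.

The planar CLT was recently proved by Su (2026), together with convergence of the variance. His theorem covers a fixed law on the unit square whose absolutely continuous part has an almost everywhere positive density. It leaves out laws with holes in their support, laws that vary with $n$, and laws with unbounded support, such as the normal law.

We give counterparts of both facts for the planar TSP. The law $\mu_n$ is arbitrary, with no condition on its moments, density or support.

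- At the scale of the diameter of the sample, the tour length is asymptotically normal if and only if no single point matters (Theorem 4.1).
- If, in addition, the fluctuations do not vanish at that scale, a self-normalized CLT holds, with one denominator that works for all laws (Theorem 4.2). The denominator uses $\lfloor n/q\rfloor$ further observations, where $q\ge2$ is any fixed integer.

The usual jackknife is asymptotically biased for the TSP (Remark 4.2). We remove the bias, for a general symmetric statistic, by extrapolating the delete-$d$ jackknife with Chebyshev polynomials (Theorem 2.1).

The multiscale variance bound in Lemma 3.3 is due to Su (2026), who builds on an idea of Aizenman and Wehr (1990). We also use his way of passing from Poisson to fixed sample sizes. The new ingredient for the TSP is a decomposition that is valid for every sequence of laws. The tour length splits into a normal term and an independent term produced by outlying points, and the second term can be normal only if it is constant. We do not obtain rates of convergence or treat dimensions above two. Our sufficient condition gives no information on fluctuations of smaller order than the diameter.

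The normalizer is constructed in §2, and the inequalities for tours are collected in §3. The main theorems are stated and proved in §4. They are applied to fixed laws in §5 and to hypothesis testing in §6.

## 2 A Universal Normalizer

Fix an integer $q\ge2$ and let $N=n+\lfloor n/q\rfloor$. Let $X_1,\dots,X_N$ be i.i.d., with a law that may depend on $n$. Let $F$ be a symmetric statistic of $n$ observations with variance $\sigma_n^2\in(0,\infty)$. For an $n$-subset $I$ of $\{1,\dots,N\}$, write $F_I$ for its value on $\{X_i:i\in I\}$. For $d\le N-n$, define
$$V(d)=\text{the average of }\tfrac12(F_I-F_{I'})^2\text{ over all pairs with }\#(I\setminus I')=d.$$

For $1\le J\le n/q$, put $K=qJ$. Let $\mathrm{Ch}_J$ be the Chebyshev polynomial of degree $J$, and set
$$p(x)=\frac{\mathrm{Ch}_J\big(\frac{K+1-2x}{K-1}\big)}{\mathrm{Ch}_J\big(\frac{K+1}{K-1}\big)},\qquad \pi_j(x)=\binom{K-x}{j}\Big/\binom Kj .$$
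Since $\pi_j$ has degree $j$, there is a unique expansion $p=\sum_{j=0}^J\gamma_j\pi_j$. Define
$$S_{n,J}^2=\sum_{j=1}^J\gamma_j\,V(j\lfloor n/K\rfloor),\qquad \tau_J=2e^{-2\sqrt{J/q}},\qquad R_n^2=qV(\lfloor n/q\rfloor).$$
Let $\hat J$ be the largest $J\le n/q$ such that $|S_{n,J}^2-S_{n,i}^2|\le3\tau_iR_n^2$ for all $i\le J$. Our normalizer is
$$S_n=\big(\max\{S_{n,\hat J}^2,0\}\big)^{1/2}.\tag{2.1}$$
A ratio with denominator $S_n=0$ is set equal to $0$.

**Theorem 2.1.** *For every such $F$ and $J$,*
$$\big|E[S_{n,J}^2]-\sigma_n^2\big|\le(\tau_J+qJ/n)\,\sigma_n^2.\tag{2.2}$$
*Suppose, moreover, that the fourth powers of $(F-E[F])/\sigma_n$ are uniformly integrable. Suppose also that, for any four $n$-subsets $I_1,\dots,I_4$ depending on $n$, every subsequential limit law of $((F_{I_s}-E[F])/\sigma_n)_{s\le4}$ is Gaussian. Then $S_n/\sigma_n\to1$ in probability, and*
$$(F-E[F])/S_n\Rightarrow\mathcal N(0,1).$$

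**Remark 2.1.** *Efron and Stein (1981) showed that the jackknife is biased upward. Shao and Wu (1989) proved consistency of its delete-$d$ version for asymptotically linear statistics. Theorem 2.1 assumes neither linearity nor any relation between different sample sizes. The polynomial $p$ is borrowed from the approximate inclusion–exclusion of Linial and Nisan (1990); see also Wu and Yang (2019). The choice of $\hat J$ follows Lepskii (1990).*

*Proof.* Let $v_k$ be the total variance of the terms of order $k$ in the Hoeffding decomposition of $F$. Then
$$Cov(F_I,F_L)=g(\#(I\cap L)),\qquad g(m)=\sum_{k\ge1}v_k\binom mk\Big/\binom nk.$$
The function $g$ is nondecreasing and convex on $\{0,\dots,n\}$, and $g(m)\le m\sigma_n^2/n$.

Split the $n$ observations into $K$ blocks of size $b=\lfloor n/K\rfloor$ and a remainder of size less than $K$. Let $w_k$ be the total variance of the Hoeffding terms that involve exactly $k$ blocks. Then $w_0=g(n-Kb)\le K\sigma_n^2/n$.

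Replace $j$ blocks by fresh ones. Half the mean square of the change in $F$ is the total variance of the terms that involve one of these blocks. By symmetry,
$$E[V(jb)]=\sum_{k=1}^Kw_k\left(1-\binom{K-j}{k}\Big/\binom Kk\right)=\sum_{k=1}^Kw_k(1-\pi_j(k)).$$
Since $\sum_j\gamma_j=p(0)=1$, it follows that $E[S_{n,J}^2]=\sum_{k\ge1}w_k(1-p(k))$. On $[1,K]$,
$$|p|\le\frac1{\mathrm{Ch}_J(\frac{K+1}{K-1})}\le2\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^J\le\tau_J.$$
This proves (2.2).

Next we show that $Var(V(d))=o(\sigma_n^4)$, uniformly in $d$. Choose two pairs $(I,I')$ and $(L,L')$ as in the definition of $V(d)$, uniformly, independently of each other and of the data. Put $D=(F_I-F_{I'})/\sigma_n$ and $D'=(F_L-F_{L'})/\sigma_n$. Let $\rho$ be their covariance given the four sets.

By the hypotheses, the Gaussian formula for $E[D^2D'^2]$ holds, given the sets, up to an error that tends to zero uniformly in the sets. Hence
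$$Var(V(d))/\sigma_n^4=\tfrac14Cov(D^2,D'^2)=\tfrac12E[\rho^2]+o(1).$$
Now $\sigma_n^2\rho$ is a sum of two differences of values of $g$, taken at the four overlaps between $I,I'$ and $L,L'$. Each overlap is hypergeometric and equals $nq/(q+1)+O_P(\sqrt n)$. By convexity, the increments of $g$ near this value are $O(\sigma_n^2/n)$. So $\rho\to0$ in probability. Since $|\rho|\le2$, we get $E[\rho^2]\to0$.

Consequently, for each fixed $J$,
$$|S_{n,J}^2/\sigma_n^2-1|\le\tau_J+o_P(1),\qquad 1-o_P(1)\le R_n^2/\sigma_n^2\le q+o_P(1).$$
Thus $\hat J\ge J$ with probability tending to one. On that event, $|S_{n,\hat J}^2-S_{n,J}^2|\le3\tau_JR_n^2$. Letting $J\to\infty$ gives $S_n/\sigma_n\to1$. Finally, $(F-E[F])/\sigma_n\Rightarrow\mathcal N(0,1)$ by the hypotheses. $\square$

## 3 Inequalities for Shortest Tours

For a finite family $A$ of points in the plane, let $T(A)$ be the length of the shortest closed path through $A$, with $T(\emptyset)=0$. Then $T$ is increasing, and adding a point $x$ to a nonempty $A$ costs at most $2\,\mathrm{dist}(x,A)$.

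Squares are half-open, and $|Q|$ denotes area. Each square has $4^j$ dyadic subsquares of *generation* $j$. The letters $c,C$ denote positive absolute constants. The first two lemmas are variants of standard estimates; see Steele (1997).

**Lemma 3.1.** *Let $Q$ be a square of side $s$. If the nonempty family $A\cap Q$ is replaced by another nonempty family in $Q$, then $T(A)-T(A\cap Q)$ changes by at most $15s$.*

*Proof.* Let $z$ be a corner of $Q$. It is enough to show that
$$T(A)-3s\le T(A\cap Q)+T((A\setminus Q)\cup\{z\})\le T(A)+12s.$$
For the first inequality, join the two tours by a doubled segment.

The second is trivial if the optimal tour of $A$ misses $\partial Q$. Otherwise, its arcs inside $Q$ form, together with $\partial Q$, a connected graph whose odd vertices lie on $\partial Q$. Doubling alternate boundary arcs between these vertices, of total length at most $2s$, makes the graph Eulerian. So $T(A\cap Q)$ is at most the inside length plus $6s$. The same argument applies to the outside arcs. $\square$

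We use the following form of the convex distance inequality (Talagrand, 1995, Theorem 4.1.1). Let $f$ be a function of independent variables such that $f(x)-f(y)\le\sum_{i:x_i\ne y_i}w_i(x)$ for all $x,y$, where $\sum_iw_i(x)^2\le v$. Then
$$P(|f-\mathrm{Med}f|\ge t)\le4e^{-t^2/4v}.\tag{3.1}$$

Hilbert's curve $\gamma:[0,s^2]\to\bar B$ fills a square $B$ of side $s$ and satisfies $|\gamma(t)-\gamma(t')|^2\le20|t-t'|$. It maps $4^j$ consecutive closed intervals of equal length onto the closed subsquares of generation $j$. To each $x\in B$ we assign the parameter that lies in the intervals of all the dyadic squares containing $x$.

Order the points $x_1,\dots,x_m\in B$ by their parameters. Let $c_i$ be the distance from $x_i$ to its predecessor, with $c_i=\sqrt2s$ for the first point. Suppose that $A$ contains a point of $B$ and all the $x_i$ with $i\notin U$. Attaching the runs of consecutive points of $U$ by doubled paths gives
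$$T(A\cup\{x_i:i\in U\})\le T(A)+2\sum_{i\in U}c_i,\qquad\sum_ic_i^2\le22s^2.\tag{3.2}$$
Doubling the whole path gives $T(x_1,\dots,x_m)\le10s\sqrt m$.

**Lemma 3.2.** *Let $X_1,X_2,\dots$ be i.i.d. with any law on a square $B$ of side $s$. Let $A$ be any finite subset of the plane, and put $T^{(m)}=T(A\cup\{X_1,\dots,X_m\})$.*

*(a) For $m\ge1$, $P(|T^{(m)}-\mathrm{Med}\,T^{(m)}|\ge t)\le4e^{-ct^2/s^2}$.*

*(b) For $m\ge2$, $0\le E[T^{(m)}-T^{(m-1)}]\le Cs/\sqrt m$.*

*(c) If $A\subset B$ and $\eta$ is any finite Poisson process in $B$, then the fourth central moment of $T(A\cup\eta)$ is at most $Cs^4$.*

*Proof.* Part (a) follows from (3.1) and (3.2). By exchangeability, $m$ times the expectation in (b) is at most $2E[\sum_ic_i]\le Cs\sqrt m$.

If $A\subset B$, then (b) also holds for $m=1$. Hence $|E[T^{(m)}]-E[T^{(m')}]|\le Cs|\sqrt m-\sqrt{m'}|$. The square root of a Poisson variable has bounded central moments, so (c) follows by conditioning on $\#\eta$. $\square$

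The next lemma is a qualitative form of Theorem 3.1 of Su (2026). We reproduce his argument for completeness.

**Lemma 3.3.** *For every $\varepsilon>0$ there is an $\ell$ with the following property. Attach independent random variables to the subsquares of generation $\ell$ of a square of side $s$, and let $f$ be a function of them. Suppose that, for every dyadic subsquare $Q$ of generation $0,\dots,\ell$, changing the variables in $Q$ changes $f$ by at most the side of $Q$. Then $Var(f)\le\varepsilon s^2$.*

*Proof.* Take $s=1$ and $\ell=h^2$. Let $f-E[f]=\sum_Sf_S$ be the Hoeffding decomposition, and let $U_Q$ be the sum of the $f_S$ for which $S$ meets $Q$. This is $f$ minus its conditional mean given the variables outside $Q$, so $|U_Q|\le\mathrm{side}(Q)$.

Let $e_j$ be the sum of $E[U_Q^2]$ over generation $j$. It counts $E[f_S^2]$ once for each square of that generation met by $S$. Hence $Var(f)=e_0\le e_1\le\dots\le e_\ell\le1$, and $e_{j+h}-e_j\le1/h$ for some $j\le\ell-h$.

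Choose $Q$ uniformly from generation $j$. For $Q'\subset Q$ of generation $j+h$, let $U_{Q,Q'}$ be the conditional mean of $U_{Q'}$ given the variables in $Q'$ and outside $Q$. Put
$$U=2^jU_Q,\qquad U'=2^j\sum_{Q'}U_{Q,Q'}.$$
The difference $U-U'$ involves only sets $S$ that meet at least two of the $Q'$. Therefore
$$|U|\le1,\qquad E[U^2]=e_j,\qquad E[(U-U')^2]\le e_{j+h}-e_j\le1/h.$$
In particular, $P(U'>2)\le1/h$.

Given $Q$ and the outside variables, $U'$ is a sum of $4^h$ independent centered terms bounded by $2^{-h}$. Let $v\le1$ be its conditional variance. By the Berry–Esseen theorem, for large $h$ the conditional probability of $\{U'>2\}$ is at least some $p_\varepsilon>0$ on $\{v\ge\varepsilon/8\}$. Thus $E[v]\le\varepsilon/8+1/(hp_\varepsilon)$. It follows that $Var(f)\le2E[v]+2/h\le\varepsilon$ for large $h$. $\square$

**Lemma 3.4.** *Let $\mathbf n=(n_1,\dots,n_r)$ depend on $n$, with $n_a\le2n$ and $n_a\to\infty$. Let $f_n(\mathbf m)$, $\mathbf m\in\mathbb N^r$, be random vectors such that*
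$$E|f_n(\mathbf m)-f_n(\mathbf n)|=O(|\mathbf m-\mathbf n|/\sqrt n),$$
*uniformly over $|m_a-n_a|\le\sqrt{n_a}$. Let $\mathbf N$ have independent Poisson coordinates with means $n_a$, independent of $f_n$, and put $Z_n=((N_a-n_a)/\sqrt{n_a})_a$. If $(f_n(\mathbf N),Z_n)$ converges in law to a centered Gaussian vector $(G,Z)$, then $f_n(\mathbf n)$ converges to the conditional law of $G$ given $Z=0$.*

*Proof.* Let $\varphi$ be bounded and Lipschitz. The conditional mean of $\varphi(f_n(\mathbf N))$ given $Z_n\in[-\delta,\delta]^r$ is within $O(\delta)$ of $E[\varphi(f_n(\mathbf n))]$. It converges to $E[\varphi(G)\,|\,Z\in[-\delta,\delta]^r]$. Let $\delta\to0$. $\square$

Call a square *$\kappa$-regular* for $(n,\mu)$ if each of its subsquares $Q'$ of generation $7$ satisfies $\kappa\le n\mu(Q')\le1/\kappa$.

**Lemma 3.5.** *Let $\mu$ have bounded support, and let $Q_1,\dots,Q_m$ be disjoint $\kappa$-regular squares. For $n\ge n_\kappa$, the tour through $n$ i.i.d. points with law $\mu$ has variance at least $c_\kappa\sum_i|Q_i|$, where $c_\kappa>0$.*

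*Proof.* Condition on which points fall in which $Q_i$, and on the positions of the remaining points. The contents of the squares are then independent. So the conditional variance is at least the sum of the variances of the conditional means given the contents of a single $Q_i$.

A regular square $Q$, of side $s$, contains exactly $4^6$ points with probability bounded below in terms of $\kappa$. Given this, each of the following events has probability bounded below in terms of $\kappa$:

- the points lie one in each subsquare of generation $7$ whose row and column are even;
- the points all lie in one subsquare of generation $7$.

Their own tour has length at least $32s$ in the first case and at most $5s$ in the second. By Lemma 3.1, the full tour lengths differ by at least $s$, whatever the other points are. So $Q$ contributes at least $c_\kappa s^2$ to the expected sum. $\square$

## 4 Normal Limits for the Stochastic TSP

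For each $n$, let $X_1,X_2,\dots$ be i.i.d. with an arbitrary Borel law $\mu_n$ on $\mathbb R^2$. Let $\mathcal X=\{X_1,\dots,X_n\}$ and $T_n=T(\mathcal X)$. Let $M_n$ be a median of $T_n$, and define
$$\Delta_n=\max_{i\le n}\big(T_n-T(\mathcal X\setminus\{X_i\})\big).$$
Let $a_n>0$ be any numbers such that
$$\liminf_nP(\mathrm{diam}\,\mathcal X\le a_n)>0.\tag{4.1}$$
For example, $a_n$ may be a median of the diameter, if that is positive. The index $n$ may run through any subsequence.

**Theorem 4.1.** *Under (4.1), the following are equivalent.*

*(i) $\Delta_n/a_n\to0$ in probability.*

*(ii) The sequence $(T_n-M_n)/a_n$ is tight, and each of its subsequential limit laws is normal, possibly degenerate.*

*Moreover, if $(T_n-m_n)/b_n\Rightarrow\mathcal N(0,1)$ for any constants $m_n$ and $b_n>0$, then (i) holds.*

**Theorem 4.2.** *Assume (4.1) and (i), and suppose that no subsequence of $(T_n-M_n)/a_n$ tends to $0$ in probability. Let $S_n$ be given by (2.1) with $F=T$. Then there are constants $b_n\asymp a_n$ such that $S_n/b_n\to1$ in probability, and*
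$$\frac{T_n-M_n}{b_n}\Rightarrow\mathcal N(0,1),\qquad\frac{T_n-M_n}{S_n}\Rightarrow\mathcal N(0,1).\tag{4.2}$$
*If $\mu_n$ is carried by a set of diameter $O(a_n)$, one may take $b_n^2=Var(T_n)$ and replace $M_n$ by $E[T_n]$.*

**Remark 4.1.** *Condition (i) is the analogue of negligibility of the largest summand. A small increment is not the same as a small distance to the rest of the sample. An isolated point costs nothing if it lies on a segment that the tour uses anyway.*

**Remark 4.2.** *The ordinary jackknife $nV(1)$ has mean $\sum_kkv_k\ge Var(T_n)+v_2$. This bias does not vanish, even for the uniform law on the unit square.*

*Indeed, let $h$ be the second Hoeffding kernel of $T_n$, and put $e_n=E[T_n]-E[T_{n-1}]$. A repeated point costs nothing, so $\int h(x,x)\,dx=-e_n$. Also, $h$ is $4$-Lipschitz in each variable. Integrating over $|x-y|\le e_n/8$ gives $v_2=\binom n2E[h^2]\ge cn^2e_n^4$. Since $E[T_n]\ge c\sqrt n$, we have $\limsup v_2>0$, whereas $Var(T_n)\le C$.*

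### 4.1 Laws without Outliers

Let $\nu_n$ be laws on $[0,1)^2$. Call a dyadic square $Q$ *heavy* if $n\nu_n(Q)\to\infty$. Say that $(\nu_n)$ is *settled* if each dyadic square is either heavy or has $\nu_n(Q)=0$ for all large $n$.

**Lemma 4.1.** *Let $(\nu_n)$ be settled, and let $\eta_n$ be a Poisson process with intensity $\lambda_n\nu_n$, where $\lambda_n\ge n/2$. Fix $k$, and let $f_n$ be functions of finite configurations. Suppose that, for every heavy $Q$ of generation at least $k$, replacing nonempty contents of $Q$ by other nonempty contents changes $f_n$ by at most $30\,\mathrm{side}(Q)$. Then $f_n(\eta_n)-\mathrm{Med}f_n(\eta_n)\to0$ in probability.*

*Proof.* Fix $\varepsilon$ and take $\ell$ from Lemma 3.3. With probability tending to one, all the heavy squares of generation $k+\ell$ are occupied and the others are empty. Given this event, their contents remain independent. Apply Lemma 3.3 in each square of generation $k$, with the outside held fixed, and sum by the Efron–Stein inequality. The conditional variance of $f_n(\eta_n)$ is at most $900\varepsilon$. Since $\varepsilon$ is arbitrary, the lemma follows. $\square$

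**Proposition 4.1.** *Let $(\nu_n)$ be settled, and let $\zeta_1,\dots,\zeta_N$ be i.i.d. with law $\nu_n$. Let $o_n$ be deterministic finite subsets of the plane. For any $n$-subsets $I_1,\dots,I_4$ of $\{1,\dots,N\}$, the centered vector $(T(o_n\cup\zeta_{I_s}))_{s\le4}$ is tight, and all its limit laws are Gaussian.*

*Proof.* Tightness and uniform integrability follow from Lemma 3.2(a). The four sets divide the indices into at most $15$ classes. Discard the classes with at most $n^{1/4}$ elements; by Lemma 3.2(b), this changes each length by $o_P(1)$. Along a subsequence, the remaining classes have sizes $n_1,\dots,n_r\to\infty$.

Replace these sizes by independent Poisson variables $N_a$ with means $n_a$. Let $A_s$ be the resulting $s$th configuration, including $o_n$. For fixed $k$, let $B$ run over the squares of generation $k$. By Lemma 3.1, the function
$$T(A_s)-\sum_BT(A_s\cap B)$$
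satisfies the hypothesis of Lemma 4.1. It therefore equals a constant plus $o_P(1)$. This remains true if $k=k_n\to\infty$ slowly enough.

Thus, up to constants and $o_P(1)$, the vector of the four lengths and the standardized counts $(N_a-n_a)/\sqrt{n_a}$ is a sum over $B$ of independent centered vectors. At most $2^k$ squares have $\nu_n(B)>2^{-k}$. For these we drop the tour lengths, whose total variance is at most $C2^{-k}$ by Lemma 3.2(c). We also split each of their counts into $2^k$ i.i.d. Poisson pieces.

The resulting independent summands have bounded total covariance. Their third absolute moments sum to at most
$$C\big(2^{-k}+2^{-k/2}+\max_an_a^{-1/2}\big)\to0.$$
Lyapunov's theorem gives a joint Gaussian limit along a further subsequence. Lemma 3.4, whose hypothesis holds by Lemma 3.2(b), returns us to the original sizes. $\square$

### 4.2 Separating the Outliers

By (4.1) and conditioning on $X_1$, there are closed discs of radius $a_n$ whose complements have $\mu_n$-measure $O(1/n)$. After a similarity, we may assume that $a_n=1/8$ and that the disc is concentric with $[0,1)^2$.

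It suffices to prove the theorems along a subsequence of any given subsequence. So we assume that $n\mu_n(Q)$ has a limit in $[0,\infty]$ for every dyadic $Q$. Let $H_k$ be the union of the squares of generation $k$ for which this limit is infinite. These sets are nonempty and decreasing. For each $k$, the sequence $n\mu_n(\mathbb R^2\setminus H_k)$ is bounded. Put
$$\alpha_k=|H_k|-\lim_j|H_j|,\qquad\text{so that }\alpha_k\to0.$$

Choose $\ell_n\to\infty$ so slowly that $n\mu_n(\mathbb R^2\setminus H_{\ell_n})\le n^{1/4}$, and that $n\mu_n(Q)\ge2\ell_n$ for each square $Q\subset H_{\ell_n}$ of generation $\ell_n$. The laws $\nu_n=\mu_n(\cdot\,|H_{\ell_n})$ are settled. Their heavy squares of generation $k$ are those that make up $H_k$.

If $X_i\in H_{\ell_n}$, put $\zeta_i=X_i$ and $O_i=\emptyset$. Otherwise, put $O_i=\{X_i\}$ and draw $\zeta_i$ afresh from $\nu_n$. Then the $\zeta_i$ are i.i.d. with law $\nu_n$, and they are independent of the i.i.d. sequence $(O_i)$. Write
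$$\zeta=\{\zeta_1,\dots,\zeta_n\},\qquad O=\bigcup_{i\le n}O_i,\qquad O^k=O\cap H_k.$$
For fixed $k$, we call the points outside $H_k$ *far*. Their number has bounded moments, and there are none with probability bounded away from zero. Since $\#O=O_P(n^{1/4})$, Lemma 3.2(b) gives
$$T(\zeta\cup O)-T_n\to0,\qquad T(\zeta\cup O^k)-T(\mathcal X\cap H_k)\to0\quad\text{in probability}.\tag{4.3}$$
For a finite set $A$, let $y(A)=E[T(\zeta\cup A)]$.

**Proposition 4.2.** *There are functions $G_n$ such that*
$$T_n=G_n(\zeta)+y(O)+o_P(1),\tag{4.4}$$
*and the following hold.*

*(a) For any four $n$-subsets $I_s$ of $\{1,\dots,N\}$, the vector $(G_n(\zeta_{I_s}))_{s\le4}$ is tight, and all its limit laws are centered Gaussian.*

*(b) If $y(O)-m_n\Rightarrow Y$ for some constants $m_n$, then $t^{-2}\log P(Y\le-t)\to-\infty$ as $t\to\infty$.*

*Proof.* We first show that the points of $O^k$ have little influence when $k$ is large. Let $\mathcal E_n$ be the event that $\zeta$ meets every heavy square of generation $\ell_n$. Then $P(\mathcal E_n^c)\le4^{\ell_n}e^{-2\ell_n}\to0$. We claim that there are weights $c_x\ge0$, $x\in O^k$, depending on $\zeta$ and $O^k$, such that for every finite $A\supset\zeta$ and every $U\subset O^k$,
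$$T(A\cup O^k)\le T(A\cup(O^k\setminus U))+2\sum_{x\in U}c_x,\qquad\sum_xc_x^2\le100\alpha_k+22\cdot\mathbf 1_{\mathcal E_n^c}.\tag{4.5}$$
Off $\mathcal E_n$, this is (3.2).

On $\mathcal E_n$, take a heavy square $B$ of generation $k$, and order the points of $\zeta\cup O^k$ in $B$ along its Hilbert curve. Fix one point of $\zeta\cap B$. Join each $x\in O^k\cap B$ to its neighbor in the order on the side of this point, and let $c_x$ be the length of that edge. Doubling the edges that belong to $U$ proves the first inequality.

The open parameter gaps used by these edges are disjoint, and they contain no parameter of a point of $\zeta$. So none of them contains the interval of a heavy square of generation $\ell_n$. Each has an endpoint in the interval of a nonheavy square of that generation. Hence every such interval that meets one of the gaps is at most two places from a nonheavy one. The total length of the gaps is therefore at most $5|H_k\setminus H_{\ell_n}|\le5\alpha_k$. This proves (4.5).

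Apply (3.1) to the variables $O_i\cap H_k$, first with $\zeta$ fixed and then with the weights averaged over $\zeta$. We obtain
$$E\big[Var(T(\zeta\cup O^k)\,|\,\zeta)\big]+Var(y(O^k))\le C\alpha_k+o(1),\tag{4.6}$$
and, with an $o(1)$ that does not depend on $t$,
$$P\big(|y(O^k)-\mathrm{Med}\,y(O^k)|\ge t\big)\le4\exp\Big(-\frac{t^2}{C\alpha_k+o(1)}\Big).\tag{4.7}$$

Next consider the cost of the far points,
$$W_k=T(\zeta\cup O)-T(\zeta\cup O^k)\ge0.$$
Fix any deterministic sequence of values of $O$. The two configurations agree in every heavy square of generation at least $k$. By Lemma 3.1, $W_k$, as a function of $\zeta$, satisfies the hypothesis of Lemma 4.1. Its Poissonized version is thus a constant plus $o_P(1)$. By Lemma 3.4 with $G=0$, so is $W_k$. Its central moments are bounded by Lemma 3.2(a), so its variance tends to zero. Since the sequence was arbitrary,
$$\sup_OVar(W_k\,|\,O)\to0.\tag{4.8}$$

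Put $\Gamma(\zeta,A)=T(\zeta\cup A)-y(A)$ and $G_n(\zeta)=E[\Gamma(\zeta,O)\,|\,\zeta]$. These variables have bounded moments by Lemma 3.2(a), even if $T_n$ has none. We have
$$\Gamma(\zeta,O)=\Gamma(\zeta,O^k)+W_k-E[W_k\,|\,O].$$
By (4.6) and (4.8), the right side is within $C\sqrt{\alpha_k}+o(1)$ in $L^2$ of a function of $\zeta$. Letting $k\to\infty$ shows that $\Gamma(\zeta,O)-G_n(\zeta)\to0$ in $L^2$. With (4.3), this gives (4.4).

By averaging, there are deterministic sets $o_n$ with $\Gamma(\zeta,o_n)-G_n(\zeta)\to0$ in $L^2$. So (a) follows from Proposition 4.1.

For (b), fix $k$. Both $y(O)-m_n$ and $y(O^k)-\mathrm{Med}\,y(O^k)$ are tight, and $O=O^k$ with probability bounded away from zero. Hence $|\mathrm{Med}\,y(O^k)-m_n|$ is bounded in $n$. Since $y(O)\ge y(O^k)$, (4.7) gives
$$\limsup_{t\to\infty}t^{-2}\log P(Y\le-t)\le-\frac1{C(\alpha_k+1/k)}.$$
Let $k\to\infty$. $\square$

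### 4.3 Proofs of the Theorems

*Proof of Theorem 4.1.* **Suppose that (i) holds.** We first show that $n\mu_n(\mathbb R^2\setminus[0,1)^2)\to0$. Otherwise, along a subsequence and with probability bounded below, exactly one point lies outside the disc of radius $1/8$, and it lies outside the square. Omitting that point saves at least $2\cdot\frac38-\frac14=\frac12$, which contradicts (i).

Conditioning $\mu_n$ on the square therefore changes the law of $(X_1,\dots,X_N)$ by $o(1)$ in total variation. We assume that this was done before the construction in §4.2.

By the Efron–Stein and Jensen inequalities,
$$Var(y(O))\le E\Big[\sum_{x\in O}\big(T(\zeta\cup O)-T(\zeta\cup(O\setminus\{x\}))\big)^2\Big].$$
By (4.5), the points of $O^k$ contribute at most $C\alpha_k+o(1)$. For a far point, the difference is at most
$$\min\{2\sqrt2,\ \Delta_n+T(\zeta\cup O)-T_n\}.$$
This tends to zero in probability, and the number of far points has bounded moments. Letting $k\to\infty$ gives $Var(y(O))\to0$. By (4.4),
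$$T_n-E[y(O)]=G_n(\zeta)+o_P(1).\tag{4.9}$$
Proposition 4.2(a) shows that all limit laws of the left side are centered normal. In particular, $M_n-E[y(O)]\to0$, and (ii) follows.

**Suppose that (ii) holds.** Along a subsequence, the independent variables $G_n(\zeta)$ and $y(O)-M_n$ converge in law to $G$ and $Y$, where both $G$ and $G+Y$ are normal. Dividing characteristic functions shows that $Y$ is normal. By Proposition 4.2(b), $Y$ is constant. Thus $y(O)-m_n'\to0$ in probability for some constants $m_n'$.

Fix $k$, and redraw each far point independently from $\mu_n(\cdot\,|H_k)$. The resulting set $O^*$ of outliers has the law of $O$ conditioned on there being no far point. That event has probability bounded below, so $y(O^*)-m_n'\to0$ in probability.

Also $P(O^*\ne O^k)\to0$, because only $O_P(1)$ points were redrawn, and each falls outside $H_{\ell_n}$ with probability $O(n^{-3/4})$. Hence
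$$E[W_k\,|\,O]=y(O)-y(O^k)\to0\quad\text{in probability}.$$
Since $W_k\ge0$, we get $W_k\to0$ in probability. By (4.3), $T_n-T(\mathcal X\cap H_k)\to0$ in probability. This bounds the saving from omitting any far point.

With probability tending to one, every heavy square of generation $k$ contains at least two sample points. On that event, omitting a point of $H_k$ saves at most $2\sqrt2\,2^{-k}$. As $k$ is arbitrary, (i) follows.

**Finally, suppose that $(T_n-m_n)/b_n\Rightarrow\mathcal N(0,1)$.** The whole sample lies in the unit square with probability bounded below. By Lemma 3.2(a), $T_n$ then falls in a deterministic interval of bounded length with probability bounded below. So $b_n/a_n$ is bounded. This implies (ii), and hence (i). $\square$

*Proof of Theorem 4.2.* The statistic $S_n$ scales in the same way as $T_n$ under similarities. As above, we may assume that $\mu_n$ is carried by the unit square. Let $b_n^2$ be the variance of $T_n$ after this reduction.

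By Lemma 3.2(a), all central moments of $T_n$ are bounded. By the nondegeneracy assumption, $\liminf b_n>0$. Equation (4.9) holds for every $n$-subset of the $N$ observations, and $E[T_n]-E[y(O)]\to0$ by uniform integrability. So Proposition 4.2(a) verifies the hypotheses of Theorem 2.1. Since $M_n-E[T_n]\to0$, we obtain (4.2).

If the original law is carried by a set of diameter $O(a_n)$, Lemma 3.2(a) also applies before the reduction. The last assertion then follows from uniform integrability. $\square$

## 5 Application to Fixed Distributions

In this section $\mu_n=\mu$, and $X$ has law $\mu$.

**Theorem 5.1.** *Let $\mu$ have compact support and a nonzero absolutely continuous part. Then $Var(T_n)\asymp1$, and*
$$\frac{T_n-E[T_n]}{\sqrt{Var(T_n)}}\Rightarrow\mathcal N(0,1),\qquad\frac{T_n-E[T_n]}{S_n}\Rightarrow\mathcal N(0,1).$$

**Theorem 5.2.** *Let $\mu$ have unbounded support. If $(T_n-m_n)/b_n\Rightarrow\mathcal N(0,1)$ for some constants $m_n$ and $b_n>0$, then*
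$$\lim_{r\to\infty}\frac{P(|X|>tr)}{P(|X|>r)}=0\quad\text{for every }t>1.\tag{5.1}$$
*Conversely, suppose that $\mu$ has a density that is a nonincreasing function of $|x|$, and that (5.1) holds. Then (4.2) holds with $b_n\asymp r_n$, where $P(|X|>r_n)=1/n$.*

**Remark 5.1.** *The laws in Theorem 5.1 are exactly the compactly supported laws for which the limit of $T_n/\sqrt n$, found by Beardwood, Halton and Hammersley (1959), is positive. We do not claim that the variance converges. When it does, as in the setting of Su (2026), no further observations are needed: one may use $S_{\lfloor qn/(q+1)\rfloor}$ in place of $S_n$.*

**Remark 5.2.** *For standard normal points, Theorem 5.2 gives a CLT with $b_n^2\asymp\log n$. In contrast with sums, finitely many moments are never enough, since (5.1) implies that all moments of $|X|$ are finite.*

*Proof of Theorem 5.1.* Take $a_n$ to be the diameter of the support. In any fixed grid, with probability tending to one, every square of positive mass contains two points. So (i) holds.

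Let $f$ be the density of the absolutely continuous part. Choose $\kappa>0$ so that $A=\{2\kappa\le f\le1/(2\kappa)\}$ has positive area. Consider the grid of squares of side $2^7/\sqrt n$. By Lebesgue's differentiation theorem for measures, for almost every $x\in A$ the square containing $x$ is $\kappa$-regular for all large $n$.

Fatou's lemma and Lemma 3.5 give $\liminf Var(T_n)\ge c_\kappa|A|$. Since the fourth central moments are bounded, no subsequence of $T_n-M_n$ tends to zero in probability. Now apply Theorem 4.2. $\square$

*Proof of Theorem 5.2.* If (5.1) fails, there are $t>1$, $\delta>0$ and arbitrarily large $r$ with $P(|X|>tr)\ge\delta P(|X|>r)$. Along these values take $n=\lceil1/P(|X|>r)\rceil$ and $a_n=2r$. Then (4.1) holds.

With probability bounded below, exactly one sample point $x$ has $|x|>r$, and it satisfies $|x|>tr$. Let $u,v$ be its neighbors in the tour. Reflecting $v$ in the line through $x$ perpendicular to $x$ gives
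$$|u-x|+|x-v|\ge\sqrt{|u-v|^2+4(t-1)^2r^2}.$$
As $|u-v|\le2r$, we get $\Delta_n/a_n\ge\sqrt{1+(t-1)^2}-1$ on this event. By the last assertion of Theorem 4.1, no normalization gives a standard normal limit.

For the converse, divide the points by $r_n$ and take $a_n=2$. Let $g_n$ be $n$ times their density. For each $t>1$, (5.1) gives
$$nP(|X|>tr_n)\to0,\qquad nP(r_n/t<|X|\le r_n)\to\infty.$$
So the rescaled sample lies in the disc of radius $t$ with probability tending to one. By monotonicity, $g_n\to\infty$ uniformly on the disc of radius $1/t$. Letting $t\downarrow1$ shows that the largest nearest-neighbor distance tends to zero in probability. This gives (i).

Within the disc of radius $1/2$, each set $\{4^j\le g_n<4^{j+1}\}$ is an annulus, and only indices $j\ge j_n$ occur, where $j_n\to\infty$. The grid squares of side $2^{7-j}$ contained in this annulus cover all but $C2^{-j}$ of its area. They are $\frac15$-regular for the law conditioned on the disc of radius $2$. For large $n$, finitely many of these disjoint squares have total area at least $1/2$.

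Lemmas 3.5 and 3.2(a) give nondegeneracy for the conditioned law. The conditioning changes the law of the sample by $o(1)$ in total variation, so Theorem 4.2 applies. $\square$

## 6 Applications to Hypothesis Testing

Let $\mu$ be an unknown law satisfying the hypotheses of Theorem 5.1. Let $z_\alpha$ be the upper $\alpha$-quantile of $\mathcal N(0,1)$. To test $\mathbf H_0:E[T_n]=\theta_n$ against $\mathbf H_1:E[T_n]\ne\theta_n$, reject when
$$|T_n-\theta_n|>z_{\alpha/2}S_n.$$
The level of this test tends to $\alpha$. Thus a single instance, with $\lfloor n/q\rfloor$ further points, gives an asymptotically exact confidence interval $T_n\pm z_{\alpha/2}S_n$ for the expected tour length. For the laws in the converse part of Theorem 5.2, the same interval serves for the median.

De la Peña and Pang (2009) also proposed testing hypotheses about the $L^p$-norm of a martingale. For the TSP martingale and $p=2$, we have $S_n^2-Var(T_n)\to0$ in probability under the hypotheses of Theorem 5.1. Fix $v>\delta>0$, and reject $\mathbf H_0:Var(T_n)\ge v$ when $S_n^2<v-\delta/2$. Against $\mathbf H_1:Var(T_n)\le v-\delta$, both error probabilities of this test tend to zero.
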